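\documentclass[reqno]{amsart}
\usepackage{fullpage,amsmath,amsthm,amssymb,mathtools}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\inprod{\langle}{\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\conv}{conv}

\title{Entropy optimization for indefinite forms, coherence of real matrices, and approximation by polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
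The Welch bounds hold for every matrix of rank $n$ with unit diagonal, whereas the classical bounds for real spherical codes are proved for Gram matrices. We give an entropy comparison theorem for indefinite quadratic forms which transfers packing bounds from Gram matrices to arbitrary real matrices. For fixed rank, and coherence tending to $1$, we show that Gram matrices are asymptotically the largest ones. For fixed coherence and growing rank, we show that Rankin's bound holds for all real matrices up to a subexponential factor. We then estimate the number of vertices needed to approximate the worst $n$-dimensional convex body within Banach--Mazur distance $1/(1-\eps)$. For $\eps\le n^{-2}$, this number equals $\Delta_{n-1}(2/\eps)^{(n-1)/2}$ up to a factor polynomial in $n$ and $\log(1/\eps)$, where $\Delta_{n-1}$ is the sphere packing density. Earlier upper and lower bounds differed by a factor exponential in $n$.
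\end{abstract}

\maketitle

\section{Introduction}

Consider a real $m\times m$ matrix $A$ satisfying
\begin{align}\label{eq:problem}
\operatorname{rank}A\le n,\qquad A_{ii}=1,\qquad \abs{A_{ij}}\le c<1\quad (i\ne j).
\end{align}
We ask how large $m$ can be. Write $M(n,c)$ for the maximum, and $M_E(n,c)$ for the maximum over Gram matrices of unit vectors in $\R^n$. The Welch bounds \cite{Welch} control both numbers, because Alon's proof of them \cite{Alon03} uses only the rank. Tan \cite{Tan} pointed out that this proof cannot tell real vectors from complex ones, and obtained the stronger real bounds by comparing a distribution with its rotational symmetrization. That comparison needs a Euclidean structure, and so do the bounds of Rankin \cite{Rankin} and of Kabatiansky and Levenshtein \cite{KL}. A general matrix as in \eqref{eq:problem} comes with no such structure.

We shall obtain one from an optimization problem. The symmetric part of $A$ is a quadratic form with at most $n$ positive squares. We maximize entropy minus a multiple of the variance computed with this form. At a maximizer, the second derivative test supplies a map into $\R^n$ which does not decrease distances and whose image has small variance. Integrating over the multiplier gives a bound for every distribution, with no loss in the leading constant.

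Our first application is to \eqref{eq:problem}. Let $\Delta_n$ be the sphere packing density of $\R^n$, and put
\[
\Lambda(n,\eps):=\Delta_{n-1}\Big(\frac2\eps\Big)^{(n-1)/2}.
\]
Throughout, $n\ge2$, and $C$ stands for absolute constants. For all $0<\eps<1$ we prove that
\[
e^{-n\eps/2}\Lambda(n,\eps)\le M_E(n,1-\eps)\le M(n,1-\eps)\le Cn^2e^{3n\sqrt\eps}\Lambda(n,\eps).
\]
For each fixed $n$, we prove moreover that $M(n,c)/M_E(n,c)\to1$ as $c\to1$. In this limit, therefore, symmetry and positivity of $A$ cost nothing. For each fixed $c$ and $n\to\infty$, we obtain Rankin's estimate $M(n,c)\le(1-c)^{-n/2}e^{o(n)}$.

Our second application is to convex geometry, where matrices without positivity arise by pairing boundary points with supporting hyperplanes. Nasz\'odi, Nazarov and Ryabogin \cite{NNR} showed that for $\eps<1/2$, any convex body in $\R^n$ is approximated within a factor $1-\eps$ by a polytope with $(C/\eps)^{(n-1)/2}$ vertices. The power of $\eps$ is optimal, but their result leaves open a factor exponential in $n$. Let $N(n,\eps)$ be the number of vertices required in the worst case, when the center of the homothety may be chosen freely. For $0<\eps\le1/2$ we show that
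\[
\frac{e^{-n\eps}}{3n}\Lambda(n,\eps)\le N(n,\eps)\le Cn^4\log(n/\eps)\,e^{3n\sqrt\eps}\Lambda(n,\eps).
\]
Fine approximation of the worst convex body is thus equivalent, at the exponential scale, to the sphere packing problem. We also prove that $N(n,\eps)\le\eps^{-n/2}e^{o(n)}$ for every fixed $0<\eps<1$. Finally, for fixed $\eps$ close to $1$, we find symmetric bodies that need exponentially more vertices than the ball.

Section 2 contains the comparison theorem and two packing bounds for indefinite forms. We treat matrices in Section 3 and polytopes in Section 4. Section 5 records what remains open.

\section{Indefinite variance and the comparison theorem}

In this section, $V$ is a finite-dimensional real vector space, and $Q$ is a quadratic form on $V$ with at most $n$ positive squares. The number of negative squares is unrestricted.

\begin{definition}
The \emph{$Q$-variance} of a bounded random vector $Z$ in $V$ is
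\[
\Var_Q(Z):=\E Q(Z)-Q(\E Z)=\tfrac12\E Q(Z-Z'),
\]
where $Z'$ is an independent copy of $Z$. A \emph{Euclidean majorant} of $Q$ is a linear map $P:V\to\R^n$ such that $Q(v)\le\norm{Pv}^2$ for all $v\in V$.
\end{definition}

We use the same notation for a random vector and for its law. Since $\Var_Q$ is translation invariant, we may always replace $V$ by the span of the differences of the points under consideration. Majorants always exist, but the variance of $PZ$ can be much larger than $\Var_Q(Z)$ for every one of them. The next lemma gives a condition under which we can control it.

\begin{lemma}[Linear tilts]\label{lem:tilt}
Let $Z$ be a bounded random vector in $V$ that is not supported on a proper affine subspace, and let $\tau>0$. Suppose that
\[
Q\big(\E f(Z)Z\big)\le\tau\,\E f(Z)^2
\]
for every bounded $f$ with $\E f(Z)=0$. Then there is a Euclidean majorant $P$ with
\[
\Var_Q(Z)\le\E\norm{PZ-\E PZ}^2\le n\tau .
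\]
\end{lemma}

\begin{proof}
Choose coordinates in which $Z$ has identity covariance and $Q(v)=\sum_a\lambda_av_a^2$. For $f(Z)=Z_a-\E Z_a$, the vector $\E f(Z)Z$ is the $a$-th basis vector, so $\lambda_a\le\tau$. Let $Pv$ list the numbers $\sqrt{\lambda_a}\,v_a$ for which $\lambda_a>0$, padded with zeros. The variance of $PZ$ is the sum of the positive $\lambda_a$, of which there are at most $n$, while $\Var_Q(Z)$ is the sum of all the $\lambda_a$.
\end{proof}

\begin{notation}
Let $\omega$ be a nonzero finite measure on $V$. If $Z$ has density $g$ with respect to $\omega$, we write $H_\omega(Z):=-\int g\log g\,d\omega$. Otherwise we set $H_\omega(Z):=-\infty$. When $\omega$ is a counting measure, this is the Shannon entropy $H(Z)$.
\end{notation}

\begin{theorem}[Comparison]\label{thm:comparison}
Suppose that the support of $\omega$ is compact and affinely spans $V$, and that $Q(z-z')\ge0$ for any two of its points. Let $h$ be a continuous function on $[0,\infty)$ such that, for every random vector $Z$ on this support and every Euclidean majorant $P$,
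\[
\E\norm{PZ-\E PZ}^2\le s\quad\text{implies}\quad H_\omega(Z)\le h(s).
\]
Then for every $\sigma>0$,
\begin{align}\label{eq:comparison}
\Var_Q(Z)\le\sigma\quad\text{implies}\quad H_\omega(Z)\le\frac n2+\frac1\sigma\int_0^\sigma h(s)\,ds .
\end{align}
\end{theorem}

Note that substituting the Gaussian profile $h(s)=\frac n2\log s+\text{const}$ into the right side of \eqref{eq:comparison} returns exactly $h(\sigma)$.

\begin{proof}
For $t>0$, let
\[
G(t):=\max_\mu\big(tH_\omega(\mu)-\Var_Q(\mu)\big),
\]
where $\mu$ ranges over probability measures on the support of $\omega$. Entropy is weakly upper semicontinuous and $\Var_Q$ is weakly continuous, so there is a maximizer $\mu_t$. Its density is positive $\omega$-almost everywhere. Otherwise, mixing in a mass $\alpha$ spread over the zero set of the density would gain $\alpha\log(1/\alpha)-O(\alpha)$ in entropy, while changing $\Var_Q$ by $O(\alpha)$. In particular, the support of $\mu_t$ affinely spans $V$.

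Let $Z_t$ have law $\mu_t$, and let $f$ be bounded with $\E f(Z_t)=0$. Expand the objective along the curve $(1+\alpha f)\mu_t$. The coefficient of $\alpha^2$ is
\[
-\frac t2\,\E f(Z_t)^2+Q\big(\E f(Z_t)Z_t\big),
\]
and this cannot be positive. Lemma \ref{lem:tilt} therefore applies with $\tau=t/2$, and gives $H_\omega(\mu_t)\le h(nt/2)$.

For $0<t'<t$, using $\mu_t$ as a competitor at $t'$ shows that
\[
G(t)-G(t')\le(t-t')H_\omega(\mu_t)\le(t-t')h(nt/2).
\]
Since $\Var_Q\ge0$, we also have $G(t')\le t'\log\omega(V)$. Summing over fine partitions of $[t',T]$ and letting $t'\to0$, we get $G(T)\le\int_0^Th(nt/2)\,dt$. If $\Var_Q(Z)\le\sigma$, then $H_\omega(Z)\le(\sigma+G(T))/T$, and the choice $T=2\sigma/n$ gives \eqref{eq:comparison}.
\end{proof}

\begin{remark}
Discarding the negative part of a form is Minty's device \cite{Minty}, and a version of it underlies the polytopes of Dudley \cite{Dudley} and of Bronshtein and Ivanov \cite{BI}. In those arguments the majorant is fixed in advance, while ours depends on $t$. Tilting by linear functions in isotropic position is the basic step of Eldan's stochastic localization \cite{Eldan}. Bounds on differential entropy in terms of the indefinite form $Q(x,y)=\inprod{x,y}$ are known from the entropic form of the Blaschke--Santal\'o inequality \cite{Fathi}. For our purposes, it is essential that $\omega$ may be singular.
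\end{remark}

To apply the theorem, we need some facts about Euclidean packings. Call a set \emph{$d$-separated} if its points are at mutual distance at least $d$, and let $v_n$ be the volume of the unit ball. We take as the definition of $\Delta_n$ that the largest $2$-separated subset of $[0,L]^n$ has $(\Delta_n/v_n+o(1))L^n$ points as $L\to\infty$. By averaging over translates, the largest $2$-separated subset of a ball of radius $t$ has at least $\Delta_nt^n$ points. By covering the ball with large cubes, it has at most $(\Delta_n+o(1))t^n$ points as $t\to\infty$ with $n$ fixed. The following estimates are uniform in $n$, and their proofs use standard arguments.

\begin{lemma}[Euclidean packings]\label{lem:euclid}\leavevmode
\begin{enumerate}
\item[a)] A $2$-separated subset of a ball of radius $t$ in $\R^n$ has at most $e\Delta_n(t+2)^n$ points.
\item[b)] If $U$ takes values in a finite $2$-separated subset of $\R^n$, and $\E\norm{U-\E U}^2\le s$, then
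\[
H(U)\le\log\big(e^2\sqrt n\,\Delta_n\big)+n\log\big(\sqrt s+2\big).
\]
\item[c)] We have $\Delta_n\le\sqrt{en}\,\Delta_{n-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a), let the set have $m$ points, and let the ball be centered at $0$. Put $k=\lfloor L^n/(v_n(t+2)^n)\rfloor$, and translate the set by $k$ independent uniform vectors in $[0,L]^n$. Delete a point of one copy if it is within distance $t+2$ of the translation vector of another copy. The remaining points are $2$-separated and lie in a cube of side $L+2t$. Each point remains with probability at least $(1-1/k)^{k-1}\ge1/e$, so some outcome leaves at least $km/e$ points. Now let $L\to\infty$.

For b), assign to each value $u$ the number $\ell(u)=\norm{u-\E U}+2$. By a), at most $e\Delta_nt^n$ values have $\ell(u)\le t$. Hence, for $\beta>0$,
\[
\sum_ue^{-\beta\ell(u)}\le e\Delta_n\int_0^\infty\beta e^{-\beta t}t^n\,dt=e\Delta_n\,n!\,\beta^{-n}.
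\]
Gibbs' inequality gives $H(U)\le\beta(\sqrt s+2)+\log(e\Delta_nn!\beta^{-n})$. Take $\beta=n/(\sqrt s+2)$ and use $n!\le e\sqrt n(n/e)^n$.

For c), cut $[0,L]^n$ into $\lceil L\sqrt n/2\rceil$ slabs of thickness at most $2/\sqrt n$, and choose the slab holding the most points of an optimal $2$-separated set. The projection of these points to $\R^{n-1}$ is $2\sqrt{1-1/n}$-separated. Letting $L\to\infty$, we find that
\[
\frac{\Delta_{n-1}}{v_{n-1}}\ge\frac2{\sqrt n}\Big(1-\frac1n\Big)^{(n-1)/2}\frac{\Delta_n}{v_n}\ge\frac{2\Delta_n}{\sqrt{en}\,v_n}.
\]
The claim follows because $v_n\le2v_{n-1}$.
\end{proof}

We now have what we need to bound packings for an indefinite form.

\begin{theorem}\label{thm:packing}
Let $z_1,\ldots,z_m\in V$ satisfy $Q(z_i-z_j)\ge2\eps>0$ for $i\ne j$. Suppose that the uniform distribution on these points has $Q$-variance at most $\sigma$, where $\sigma\ge\eps$. Then
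\begin{enumerate}
\item[a)] (Density bound)
\[
m\le e^2\sqrt n\,\Delta_n\Big(\frac{2\sigma}\eps\Big)^{n/2}\exp\big(n\sqrt{8\eps/\sigma}\big).
\]
\item[b)] (Rankin bound)
\[
\sqrt{\log m}\le\sqrt{\frac n2\log\frac\sigma\eps}+\sqrt{1+\log(n+1)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that the points affinely span $V$. Let $\omega$ be their counting measure. For any majorant $P$, the points $\sqrt{2/\eps}\,Pz_i$ are $2$-separated. By Lemma \ref{lem:euclid}b), Theorem \ref{thm:comparison} applies with
\[
h(s)=\log(e^2\sqrt n\Delta_n)+n\log\big(\sqrt{2s/\eps}+2\big)\le\log(e^2\sqrt n\Delta_n)+\frac n2\log\frac{2s}\eps+n\sqrt{\frac{2\eps}s}.
\]
Averaging over $0<s<\sigma$ proves a).

For b), we repeat the variational argument with a power sum in place of the entropy. Rescale $Q$ so that $\eps=1$. Fix $1<q\le2$, and put $\beta=nq(q-1)/2$ and $\gamma=\beta/(1+\beta)$. For a probability vector $\mu$ on the $m$ points, let $\Phi(\mu)=\sum_i\mu_i^q$, and for $\lambda>0$ define
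\[
F(\lambda):=\min_\mu\big(\Phi(\mu)+\lambda\Var_Q(\mu)\big).
\]
We claim that every minimizer $\mu$ satisfies
\begin{align}\label{eq:virial}
\lambda\Var_Q(\mu)\le\beta\Phi(\mu).
\end{align}
To see this, restrict all sums to the support of $\mu$, and let $\sum_i\delta_i=0$. The function $\delta\mapsto\Var_Q(\mu+\delta)$ is a polynomial of degree two, whose quadratic part is $-Q(\sum_i\delta_iz_i)$. The second order condition at $\mu$ is therefore
\begin{align}\label{eq:second}
\lambda Q\Big(\sum_i\delta_iz_i\Big)\le\frac{q(q-1)}2\sum_i\mu_i^{q-2}\delta_i^2 .
\end{align}
Together with the first order condition, this gives
\begin{align}\label{eq:first}
\lambda\Var_Q(\mu+\delta)\ge\lambda\Var_Q(\mu)-q\sum_i\mu_i^{q-1}\delta_i-\frac{q(q-1)}2\sum_i\mu_i^{q-2}\delta_i^2 .
\end{align}
Let $W=\sum_i\mu_i^{2-q}$ and $w_i=\mu_i^{2-q}/W$. Taking $\delta_i=w_if(z_i)$ in \eqref{eq:second}, we see that $w$ satisfies the hypothesis of Lemma \ref{lem:tilt}, within the affine hull of its support, with $\tau=q(q-1)/(2\lambda W)$. Thus $\lambda\Var_Q(w)\le\beta/W$. Next, for $\delta=w-\mu$, we compute
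\[
-\sum_i\mu_i^{q-1}\delta_i=\Phi(\mu)-\frac1W=\sum_i\mu_i^{q-2}\delta_i^2\ge0.
\]
Since $q\ge q(q-1)/2$, inequality \eqref{eq:first} shows that $\Var_Q(\mu)\le\Var_Q(w)$. The last display also gives $1/W\le\Phi(\mu)$, and \eqref{eq:virial} follows.

The function $F$ is positive and concave. Wherever it is differentiable, its derivative is the $Q$-variance of a minimizer, so \eqref{eq:virial} says that $\lambda F'(\lambda)\le\gamma F(\lambda)$. Hence $\lambda^{-\gamma}F(\lambda)$ is nonincreasing. By separation,
\[
\Var_Q(\mu)\ge1-\sum_i\mu_i^2\ge1-\Phi(\mu)
\]
for every $\mu$, so $F(1)\ge1$. Testing with the uniform distribution, we obtain
\[
\lambda^\gamma\le F(\lambda)\le m^{1-q}+\lambda\sigma\qquad(0<\lambda\le1).
\]
The choice $\lambda=(\gamma/\sigma)^{1+\beta}$ gives $m^{1-q}\ge(\gamma/\sigma)^\beta/(1+\beta)$. As $\gamma^\beta\ge1/e$ and $\beta\le n$, this means that
\[
\log m\le qa+\frac b{q-1},\qquad\text{where } a=\frac n2\log\sigma,\quad b=1+\log(n+1).
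\]
Take $q=1+\sqrt{b/a}$ if $b\le a$, and $q=2$ otherwise. In both cases the right side is at most $(\sqrt a+\sqrt b)^2$.
\end{proof}

\section{Applications to the coherence of real matrices}

A matrix as in \eqref{eq:problem} has the form $A_{ij}=\inprod{x_i,y_j}$ for two families of vectors in $\R^n$. One may think of the $x_i$ as a dictionary, and of the $y_j$ as the functionals used to detect its elements. Such matrices have many uses in combinatorics \cite{Alon09}. They are studied alongside Gram matrices by Bukh and Cox \cite{BC}, and the question of which coherence bounds extend to normed spaces is raised in \cite{Krishna}. The basic estimate is the following.

\begin{theorem}[Welch \cite{Welch}, Alon \cite{Alon03}]\label{thm:welch}
If $A$ satisfies \eqref{eq:problem}, then for every integer $k\ge1$,
\[
1+(m-1)c^{2k}\ge m\binom{n+k-1}k^{-1}.
\]
\end{theorem}

This comes from comparing the trace, rank and Frobenius norm of the $k$-th entrywise power of $A$, and it is equally valid for complex matrices. For real matrices, we prove the following.

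\begin{theorem}\label{thm:coherence}
Let $n\ge2$ and $0<\eps<1$.
\begin{enumerate}
\item[a)] We have
\[
e^{-n\eps/2}\Lambda(n,\eps)\le M_E(n,1-\eps)\le M(n,1-\eps)\le Cn^2e^{3n\sqrt\eps}\Lambda(n,\eps).
\]
\item[b)] We have
\[
\sqrt{\log\big(2M(n,1-\eps)\big)}\le\sqrt{\frac n2\log\frac1\eps}+\sqrt{1+\log(n+1)}.
\]
\item[c)] Put $\kappa_n=nv_n/(2v_{n-1})$. For fixed $n$, as $\eps\to0$,
\[
M(n,1-\eps)\sim M_E(n,1-\eps)\sim\kappa_n\Lambda(n,\eps).
\]
\end{enumerate}
\end{theorem}

The upper bounds hold for a larger class of matrices, which we shall need again in Section 4.

\begin{definition}
An \emph{$(n,\eps,\sigma)$-code} of size $m$ is a real symmetric $m\times m$ matrix $S$ with at most $n$ positive eigenvalues, such that
\[
S_{ii}=1,\qquad S_{ij}\le1-\eps\quad(i\ne j),\qquad\frac1{m^2}\sum_{i,j}(1-S_{ij})\le\sigma .
\]
\end{definition}

Given such a matrix, we take $V=\R^m$ and $Q(v)=\inprod{v,Sv}$. For the standard basis vectors $e_i$ and real numbers $r,r'$, we then have
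\begin{align}\label{eq:cone}
Q(re_i-r'e_j)=(r-r')^2+2rr'(1-S_{ij}).
\end{align}

\begin{lemma}\label{lem:code}
For $\sigma\ge1$ and $0<\eps<1$, the size of an $(n,\eps,\sigma)$-code satisfies
\[
m\le Cn^2\sigma^{n/2}e^{3n\sqrt\eps}\Lambda(n,\eps)\qquad\text{and}\qquad\sqrt{\log m}\le\sqrt{\frac n2\log\frac\sigma\eps}+\sqrt{1+\log(n+1)}.
\]
\end{lemma}

\begin{proof}
The second bound is Theorem \ref{thm:packing}b) applied to $e_1,\ldots,e_m$. For the first, let $r$ run over those numbers $1+l\sqrt{2\eps}$, $l=0,1,\ldots$, that do not exceed $1+1/n$. There are at least $1/(n\sqrt{2\eps})$ of them. By \eqref{eq:cone}, the points $re_i$ meet the separation condition of Theorem \ref{thm:packing}, and their $Q$-variance is at most
\[
\frac1{2n^2}+\Big(1+\frac1n\Big)^2\sigma\le\Big(1+\frac2n\Big)^2\sigma .
\]
Part a) of that theorem gives
\[
\frac m{n\sqrt{2\eps}}\le e^4\sqrt n\,\Delta_n\Big(\frac{2\sigma}\eps\Big)^{n/2}e^{3n\sqrt\eps},
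\]
and we conclude with Lemma \ref{lem:euclid}c).
\end{proof}

The polynomial loss disappears in the limit $\eps\to0$ if we replace the discrete radii by whole rays.

\begin{lemma}\label{lem:sharp}
For fixed $n$, the size of an $(n,\eps,1)$-code is at most $(2\kappa_n+o(1))\Lambda(n,\eps)$ as $\eps\to0$.
\end{lemma}

\begin{proof}
Fix $R>1$. All error terms below depend only on $n$, $R$ and $\eps$. Let $\omega$ be the measure which equals $r^{n-1}dr$ on each segment $\{re_i:1/R\le r\le R\}$. Its support affinely spans $V$, and $Q$ is nonnegative on differences by \eqref{eq:cone}. Put $\eta=\eps^{1/4}$ and $D=\Lambda(n,\eps)/v_{n-1}$. We claim that for every majorant $P$ and every ball $B\subset\R^n$ of radius $\eta$,
\begin{align}\label{eq:local}
\omega(P^{-1}B)\le(1+o(1))D\operatorname{vol}(B).
\end{align}

Write $u_i=Pe_i$, so that $\norm{u_i}\ge1$, and let $J_i$ be the intersection of $B$ with $\{ru_i:1/R\le r\le R\}$. If all the $J_i$ are empty, there is nothing to prove. Otherwise, fix a point $p=r_0u_{i_0}$ on one of them. By \eqref{eq:cone}, any point $ru_i\in J_i$ has $\abs{r-r_0}\le2\eta$. It follows that
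\[
\omega(P^{-1}B)\le(r_0+2\eta)^{n-1}\sum_i\operatorname{length}(J_i).
\]
It also follows, again by \eqref{eq:cone}, that points on different $J_i$ are at distance at least $2a$, where $a=(r_0-2\eta)\sqrt{\eps/2}$. Since $\norm p\ge1/R$, the direction of every nonempty $J_i$ makes an angle $o(1)$ with $p$.

Slice $B$ by hyperplanes orthogonal to $p$. Each slice is an $(n-1)$-dimensional ball of radius at most $\eta$, and the segments cross it in a $2a$-separated set. As $\eta/a\to\infty$, a slice of area $\alpha$ is crossed at most
\[
\frac{\Delta_{n-1}}{v_{n-1}a^{n-1}}\big(\alpha+o(\eta^{n-1})\big)
\]
times. Integrating over the slices, we find that the total length of the $J_i$ is at most $(1+o(1))\Delta_{n-1}\operatorname{vol}(B)/(v_{n-1}a^{n-1})$. This proves \eqref{eq:local}.

Let $\xi$ be uniform on the centered ball of radius $\eta$. By \eqref{eq:local}, the Markov kernel $z\mapsto Pz+\xi$ sends $\omega$ to a measure with Lebesgue density at most $(1+o(1))D$. By the data processing inequality, $H_\omega(Z)$ is at most $\log D+o(1)$ plus the differential entropy of $PZ+\xi$. Gaussians maximize differential entropy for a given variance, so Theorem \ref{thm:comparison} applies with
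\[
h(s)=\log D+o(1)+\frac n2\log\frac{2\pi e(s+\eta^2)}n .
\]

Now take $Z=\rho\,e_I$. Here $I$ is uniform on $\{1,\ldots,m\}$, and $\rho$ is independent of $I$, with density $b_R^{-1}r^{n-1}e^{-r^2/2}$ on $[1/R,R]$, where $b_R$ is the normalizing constant. Put $\sigma_R=\E\rho^2$. The entries of $S$ have a nonnegative sum, so $Q(\E Z)\ge0$ and $\Var_Q(Z)\le\sigma_R$. Inequality \eqref{eq:comparison} gives
\[
\log m+\log b_R+\frac{\sigma_R}2=H_\omega(Z)\le\log D+\frac n2\log\frac{2\pi e\sigma_R}n+o(1).
\]
Let $\eps\to0$, and then $R\to\infty$. Since $\sigma_R\to n$ and $b_R\to(2\pi)^{n/2}/(nv_n)$, we get $\limsup m/D\le nv_n$, which is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coherence}]
Let $A$ satisfy \eqref{eq:problem} with $c=1-\eps$, and let $S$ be the symmetric part of
\[
\widetilde A=\begin{pmatrix}A&-A\\-A&A\end{pmatrix}.
\]
The quadratic form of $S$ vanishes on the kernel of $\widetilde A$, which has codimension at most $n$. Hence $S$ has at most $n$ positive eigenvalues. Its entries sum to zero, so it is an $(n,\eps,1)$-code of size $2m$. The upper bounds in a), b) and c) now follow from Lemmas \ref{lem:code} and \ref{lem:sharp}.

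The lower bounds are classical in nature. Put $a=\sqrt{\eps/2}$. Any $2a$-separated subset of the cap $\{x\in S^{n-1}:x_n\ge a\}$ satisfies $\norm{x\pm x'}\ge2a$, and hence $\abs{\inprod{x,x'}}\le1-\eps$, for distinct points $x,x'$. For a), take a $2a$-separated subset of the ball of radius $\sqrt{1-a^2}$ in $\R^{n-1}$, and lift it vertically to the cap. This gives
\[
M_E(n,1-\eps)\ge\Delta_{n-1}\Big(\frac{1-a^2}{a^2}\Big)^{(n-1)/2}=\Big(1-\frac\eps2\Big)^{(n-1)/2}\Lambda(n,\eps)\ge e^{-n\eps/2}\Lambda(n,\eps).
\]
For c), recall that a fixed cap of area $\alpha$ contains a $2a$-separated set of size $(1+o(1))\alpha\Delta_{n-1}/(v_{n-1}a^{n-1})$ as $a\to0$ (see \cite{BHS}). Apply this to caps that increase to the open upper hemisphere, whose area is $nv_n/2$.
\end{proof}

\begin{example}
Let $c=1/2$. Theorem \ref{thm:welch} restricts $m$ only when $\binom{n+k-1}k<4^k$. This forces $k\ge n-o(n)$, so the resulting bound is no better than $4^{n-o(n)}$. Theorem \ref{thm:coherence}b) gives $M(n,1/2)\le2^{n/2+o(n)}$.

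For $c$ near $1$, we can do better by inserting the bound $\Delta_n\le2^{-0.599n+o(n)}$ of \cite{KL} into part a). For fixed $\eps$ and large $n$, the result is
\[
M(n,1-\eps)\le\big(0.872\,e^{6\sqrt\eps}/\eps\big)^{n/2}.
\]
Any other upper bound for sphere packings may be inserted in the same way.
\end{example}

\begin{remark}
Let $d_{n,m}$ be the least entrywise error with which a real matrix of rank at most $n$ approximates the $m\times m$ identity. This is the Kolmogorov $n$-width of the cross-polytope in $\ell_\infty^m$. Rescaling rows shows that $d_{n,m}=c/(1+c)$, where $c$ is the least value allowed by \eqref{eq:problem}. Part c) therefore gives, for fixed $n$ and $m\to\infty$,
\[
d_{n,m}=\frac12-\Big(\frac12+o(1)\Big)\Big(\frac{\kappa_n\Delta_{n-1}}m\Big)^{2/(n-1)}.
\]
\end{remark}

When $c$ is small, giving up positivity allows us to do better than randomly chosen unit vectors, which yield the rate $-\frac12\log(1-c^2)$.

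\begin{lemma}\label{lem:sparse}
For fixed $0<c<1$, we have
\[
\liminf_{n\to\infty}\frac1n\log M(n,c)\ge\frac{4c^2}{e^2(1+c)^2}.
\]
The right side exceeds $-\frac12\log(1-c^2)$ when $c\le0.03$.
\end{lemma}

\begin{proof}
Let $k=\lfloor 2cn/(e(1+c))\rfloor$ and $\theta=k^2/n$. A random $k$-subset of $\{1,\ldots,n\}$ meets a given one in $\theta$ elements on average. It does so in at least $e\theta$ elements with probability at most $e^{-\theta}$, by the Chernoff bound for sampling without replacement \cite{Hoeffding}. Greedy selection thus produces at least $e^\theta$ sets $B_i$ of size $k$, whose pairwise intersections are smaller than $e\theta$. Put
\[
A_{ij}=\frac{\abs{B_i\cap B_j}-e\theta/2}{k-e\theta/2}.
\]
All the sets have the same size, so $A_{ij}$ is a bilinear function of their indicator vectors, and $A$ has rank at most $n$. Its off-diagonal entries are at most $ek/(2n-ek)\le c$ in absolute value. For the last assertion, note that if $c\le0.03$, then one rate is above $0.51c^2$ and the other is below $0.501c^2$.
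\end{proof}

\section{Applications to approximation of convex bodies by polytopes}

For a convex body $K\subset\R^n$ and $0<\eps<1$, let $N(K,\eps)$ be the least number of vertices of a polytope $\Pi$ such that
\[
(1-\eps)K+w\subset\Pi\subset K\qquad\text{for some }w\in\R^n.
\]
Equivalently, this is the least number of vertices of a polytope within Banach--Mazur distance $1/(1-\eps)$ of $K$. If $K=-K$, we may take $w=0$ at the price of doubling the number of vertices, by passing to $\conv(\Pi\cup-\Pi)$. Let $N(n,\eps)$ be the supremum of $N(K,\eps)$ over all $K$.

For fixed $n$, the order $\eps^{-(n-1)/2}$ was found in \cite{Dudley,BI}. For a fixed smooth body, Gruber \cite{Gruber} obtained asymptotic formulas, but these say nothing about a body that varies with $\eps$. Barvinok \cite{Barvinok} proved the uniform bound $(C\eps^{-1/2}\log(1/\eps))^n$ for symmetric bodies and small $\eps$. Nasz\'odi \cite{Naszodi} showed that roughly $\eps^{-n}$ random vertices suffice for any body and any $\eps$. The strongest uniform result for small $\eps$ that we know of is the following.

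\begin{theorem}[Nasz\'odi--Nazarov--Ryabogin \cite{NNR}]\label{thm:NNR}
If $K$ has its centroid at the origin and $0<\eps<1/2$, then there is a polytope $\Pi$ with at most $e^{Cn}\eps^{-(n-1)/2}$ vertices such that $(1-\eps)K\subset\Pi\subset K$.
\end{theorem}

We identify the exponential factor in $N(n,\eps)$.

\begin{theorem}\label{thm:polytope}
Let $n\ge2$ and $0<\eps<1$.
\begin{enumerate}
\item[a)] Every convex body $K\subset\R^n$ satisfies
\[
N(K,\eps)\le Cn^4\log(n/\eps)\,e^{3n\sqrt\eps}\Lambda(n,\eps).
\]
\item[b)] Every convex body $K\subset\R^n$ satisfies
\[
\sqrt{\log N(K,\eps)}\le\sqrt{\frac n2\log\frac1\eps}+C\sqrt{\log n}.
\]
\item[c)] If $\eps\le1/2$, then some symmetric convex body $K\subset\R^n$ satisfies
\[
N(K,\eps)\ge\frac{e^{-n\eps}}{3n}\Lambda(n,\eps).
\]
\end{enumerate}
\end{theorem}

The proof uses two lemmas. The first turns a bound for codes into a lower bound for an energy. Let $L(n,\eps)$ be the largest size of an $(n,\eps,1+25/n)$-code.

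\begin{lemma}\label{lem:energy}
Let $S$ be a real symmetric matrix with at most $n$ positive eigenvalues, unit diagonal, and no entry above $1$. Let $I,I'$ be independent and identically distributed random indices with $\E S_{II'}\ge-1/n$. Then
\[
\mathbb P(S_{II'}>1-\eps)\ge\frac1{5nL(n,\eps)}.
\]
\end{lemma}

\begin{proof}
Call this probability $p$. It is positive, since $I=I'$ with positive probability. Put $k=\lfloor1/(np)\rfloor$. It suffices to show that $k\le4L(n,\eps)$, and we may assume that $k\ge1$. Draw independent copies $I_1,\ldots,I_k$ of $I$, and define
\[
X=\frac1{(1+1/n)k^2}\sum_{a,b}(1-S_{I_aI_b}),\qquad Y=\frac1k\,\#\{a<b:S_{I_aI_b}>1-\eps\}.
\]
Both variables are nonnegative, with $\E X\le1$ and $\E Y\le kp/2\le1/(2n)$. Fix an outcome for which $X+2Y\le1+1/n$. In particular, $Y\le3/4$. Remove one member of each pair counted by $Y$. At least $(1-Y)k\ge k/4$ indices remain, and they are distinct. Since the entries of $1-S$ are nonnegative, their average over the corresponding principal submatrix is at most
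\[
\Big(1+\frac1n\Big)\frac{1-2Y+1/n}{(1-Y)^2}\le\Big(1+\frac1n\Big)\Big(1+\frac{16}n\Big)\le1+\frac{25}n.
\]
This submatrix of $S$ is therefore an $(n,\eps,1+25/n)$-code.
\end{proof}

The second lemma produces bodies that are hard to approximate.

\begin{lemma}\label{lem:body}
For $0<c<\rho<1$, there is a symmetric convex body $K\subset\R^n$ with
\[
N(K,1-\rho)\ge\frac{\rho-c}{1-c}\,M(n,c).
\]
\end{lemma}

\begin{proof}
Take a largest matrix satisfying \eqref{eq:problem}. Let $d$ be its rank, and write $A_{ij}=\inprod{x_i,y_j}$ with $x_i,y_j\in\R^d\subset\R^n$. Set $K=\conv\{\pm x_i\}\times[-1,1]^{n-d}$. The projection of any $x\in K$ to $\R^d$ has the form $\sum_ia_ix_i$ with $\sum_i\abs{a_i}\le1$, so
\[
\abs{\inprod{x,y_j}}\le c+(1-c)\abs{a_j}.
\]
Thus a given $x\in K$ satisfies $\abs{\inprod{x,y_j}}\ge\rho$ for at most $(1-c)/(\rho-c)$ indices $j$. However, a polytope containing $\rho K+w$ contains both points $w\pm\rho x_j$. For every $j$, it must therefore have a vertex $x$ with $\abs{\inprod{x,y_j}}\ge\rho$.
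\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:polytope}]
For c), apply Lemma \ref{lem:body} with $\rho=1-\eps$ and $c=1-(1+1/n)\eps$. The lower bound of Theorem \ref{thm:coherence}a) gives $N(K,\eps)\ge e^{-n\eps}\Lambda(n,\eps)/(\sqrt e(n+1))$, which is enough.

We turn to the upper bounds. The number $N(K,\eps)$ is affinely invariant. By John's theorem, we may assume that $K$ contains the unit ball and lies in the concentric ball of radius $n$. For a unit vector $\theta$, define
\[
g_\theta(x):=\max_{y\in K}\inprod{y,\theta}-\inprod{x,\theta}.
\]
This affine function is nonnegative on $K$, and at least $1/(n+1)$ on $K':=\frac n{n+1}K$. Put
\[
\eps'=\frac{n\eps}{n+1},\qquad\delta=\frac\eps{4n(n+1)^2},\qquad p=\frac1{10nL(n,\eps')}.
\]
Let $(\theta_j)_{j\in J}$ be a $\delta$-net of the sphere with $\abs J\le(3/\delta)^n$. Write $g_j=g_{\theta_j}$, and choose $x_j\in K$ with $g_j(x_j)=0$. For $z\in K'$ and $i\in J$, set
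\[
\Gamma_i(z):=\{j\in J:g_j(x_i)\le\eps'g_j(z)\}.
\]
We claim that there is a point $z\in K'$ such that
\begin{align}\label{eq:center}
\max_{i\in J}\nu(\Gamma_i(z))\ge p\qquad\text{for every probability measure $\nu$ on $J$.}
\end{align}

Suppose not. We use the selection argument of Browder \cite{Browder}. Each $z\in K'$ has a measure $\nu_z$ that violates \eqref{eq:center}. For $z'$ close to $z$, we have $\Gamma_i(z')\subset\Gamma_i(z)$ for all $i$, so $\nu_z$ violates \eqref{eq:center} at $z'$ as well. The violating measures at a given point form a convex set. A partition of unity therefore gives a continuous map $z\mapsto\nu(z)$ such that $\nu(z)$ violates \eqref{eq:center} at $z$. By Brouwer's theorem, there is a point $z\in K'$ for which, writing $\nu=\nu(z)$,
\[
z=\frac n{n+1}\,\bar x,\qquad\text{where }\bar x=\sum_i\nu_ix_i .
\]
Consider the matrix
\[
A_{ij}=1-\frac{g_j(x_i)}{g_j(z)}=\frac{\inprod{x_i-z,\theta_j}}{g_j(z)}.
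\]
It has rank at most $n$, unit diagonal, and no entry above $1$. Since $g_j(z)\ge\frac n{n+1}g_j(\bar x)$, we also have
\[
\sum_{i,j}\nu_i\nu_jA_{ij}=1-\sum_j\nu_j\frac{g_j(\bar x)}{g_j(z)}\ge-\frac1n.
\]
Hence Lemma \ref{lem:energy} applies to the symmetric part $S$ of $A$. If $S_{ij}>1-\eps'$, then one of $A_{ij}$ and $A_{ji}$ exceeds $1-\eps'$. It follows that
\[
\sum_i\nu_i\,\nu(\Gamma_i(z))=(\nu\otimes\nu)\{(i,j):A_{ij}\ge1-\eps'\}\ge p.
\]
This contradicts the choice of $\nu$, and proves the claim.

Fix $z$ as in \eqref{eq:center}, and cover $J$ greedily by the sets $\Gamma_i(z)$. Taking $\nu$ uniform on the indices not yet covered, we see that each step covers at least a fraction $p$ of them. The process ends after at most $1+p^{-1}\log\abs J$ steps. Let $\Pi\subset K$ be the convex hull of the selected points $x_i$.

Given a unit vector $\theta$, choose $j$ with $\norm{\theta-\theta_j}\le\delta$, and a selected $i$ with $j\in\Gamma_i(z)$. On $K$ we have $\abs{g_\theta-g_j}\le2n\delta$, and so
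\[
g_\theta(x_i)\le\eps'g_\theta(z)+4n\delta\le\eps g_\theta(z).
\]
In other words, $\inprod{x_i,\theta}\ge(1-\eps)\max_{y\in K}\inprod{y,\theta}+\eps\inprod{z,\theta}$. As $\theta$ was arbitrary, $\Pi$ contains $(1-\eps)K+\eps z$. We have proved that
\begin{align}\label{eq:reduction}
N(K,\eps)\le Cn^2\log(n/\eps)\,L(n,\eps').
\end{align}

The first bound of Lemma \ref{lem:code} now gives a), because $(1+25/n)^{n/2}$ and $\Lambda(n,\eps')/\Lambda(n,\eps)$ are bounded by absolute constants. For b), put $a=\frac n2\log(1/\eps)$. The second bound of that lemma gives
\[
\sqrt{\log L(n,\eps')}\le\sqrt{a+13}+\sqrt{1+\log(n+1)}.
\]
The other factors in \eqref{eq:reduction} have logarithm at most $C\log n+\sqrt a$, and b) follows.
\end{proof}

Taking $n$-th roots in Theorems \ref{thm:coherence} and \ref{thm:polytope}, we see that both problems are governed by the same constant.

\begin{corollary}\label{cor:constant}
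Let $\Delta_*=\limsup_{n\to\infty}\Delta_n^{1/n}$. Then
\[
\lim_{\eps\to0}\,\limsup_{n\to\infty}\ \eps\,N(n,\eps)^{2/n}=\lim_{\eps\to0}\,\limsup_{n\to\infty}\ \eps\,M(n,1-\eps)^{2/n}=2\Delta_*^2 .
\]
The first limit is unchanged if only symmetric bodies are allowed.
\end{corollary}

By the elementary bound $\Delta_n\ge2^{-n}$ and by \cite{KL}, this constant lies between $1/2$ and $0.872$. Let us compare it with what happens for the unit ball $B^n$. For fixed $0<\rho<1$, the sphere can be covered by $(1-\rho^2)^{-n/2}e^{o(n)}$ caps of angular radius $\arccos\rho$ (see \cite{BW}). The convex hull of their centers contains $\rho B^n$, and a comparison of areas shows that this number of vertices is also necessary. Thus
\begin{align}\label{eq:ball}
N(B^n,1-\rho)=(1-\rho^2)^{-n/2}e^{o(n)},
\end{align}
and the corresponding constant for the ball is $1/2$. In the sense of Corollary \ref{cor:constant}, the ball is therefore the hardest body to approximate finely if and only if $\Delta_n=2^{-n+o(n)}$. For coarse approximation, we can decide the matter.

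\begin{corollary}
For every fixed $0<\rho\le0.03$, there is an $\alpha>0$ such that for all large $n$, some symmetric convex body $K\subset\R^n$ satisfies
\[
N(K,1-\rho)\ge e^{\alpha n}N(B^n,1-\rho).
\]
\end{corollary}

\begin{proof}
Choose $c<\rho$ so close to $\rho$ that the rate in Lemma \ref{lem:sparse} exceeds $-\frac12\log(1-\rho^2)$. Then combine Lemma \ref{lem:body} with \eqref{eq:ball}.
\end{proof}

\section{Discussion}

Our upper and lower bounds meet when $c$ is close to $1$. We do not know whether $M(n,c)$ and $M_E(n,c)$ grow at the same exponential rate for every fixed $c$. By Lemma \ref{lem:sparse}, a positive answer would give spherical codes exponentially larger than random ones. For small $c$, Theorem \ref{thm:welch} gives a rate of order $c^2\log(1/c)$, and so remains stronger than Theorem \ref{thm:coherence}b). The same is true of Barvinok's bound for coarse approximation of symmetric bodies \cite{Barvinok}, which is derived from a rank inequality in \cite{Triangular}. Nonsymmetric bodies with a prescribed center behave differently in that range, as Huang and Rudelson show \cite{HR}.

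Theorem \ref{thm:NNR} retains two advantages over Theorem \ref{thm:polytope}. It uses the centroid as the center, whereas for nonsymmetric bodies ours comes from a fixed point theorem. It also has no factor $\log(1/\eps)$, although this matters at the exponential scale only when $\eps$ is doubly exponentially small in $n$.

Lastly, we have not determined whether the real Welch bounds of \cite{Tan}, which go back to Sidelnikov \cite{Sidelnikov}, hold with their exact constants for all real matrices of rank $n$ and all exponents. This is closely related to a question of Lata{\l}a and Nayar \cite{LN} on $p$-summing norms.

\end{document}
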